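\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nmin}{\underline N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Short Proofs for Local Search in Sparse Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lovig, Sheehan, Tsirkas and Zadik introduced local-search methods that recover a sparse rank-one tensor at the conjectured algorithmic threshold, up to logarithmic factors. Their result consists of four theorems, whose proofs occupy more than sixty pages. We give short, self-contained proofs of all four, for the same algorithms and with no loss in the parameters. The first three follow from an entrywise comparison, a leave-one-out argument and a union bound. For the fourth, on randomized greedy with random thresholds, a trace estimate bounds the noise along the whole trajectory, and a change of measure shows that this noise cannot cancel the drift towards the signal. As by-products, the peeling algorithm never deletes a signal coordinate, and the binary randomized greedy algorithm succeeds with high probability in $O(n\log n)$ steps.
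\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A local-search method reads the same random input at every step, so its state soon depends on the noise it is about to meet. This dependence is the main obstacle to analyzing such methods in planted models. Our purpose is to show that in sparse tensor PCA it can be handled by a few elementary arguments.

\subsection{Sparse Tensor PCA: the model and what is known}

\textbf{Model.} Fix $r\ge2$. An unknown vector $\theta\in\{-1,0,1\}^n$ with $k$ nonzero entries is observed through
\[
Y=\mu\,\theta^{\otimes r}+W,\qquad \mu=\lambda/k^{r/2},
\]
where the $n^r$ entries of $W$ are independent standard Gaussians. We speak of the \emph{binary} case when $\theta\in\{0,1\}^n$, and of the \emph{Rademacher} case when both signs are allowed. The task is to find $\theta$ exactly, up to a global sign if $r$ is even.

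\textbf{Algorithmic thresholds.} Up to logarithmic factors, the smallest $\lambda$ at which this can be done in polynomial time is believed to be
\[
\min\{k^{r/2},\,n^{(r-1)/2}/k^{r/2-1}\}\quad\text{(binary)},\qquad
\min\{k^{r/2},\,n^{r/4}\}\quad\text{(Rademacher)};
\]
see \cite{LZ22}. Both formulas change branch at $k=\sqrt n$.

\textbf{Local methods.} Low-temperature Markov chains on $k$-sparse binary vectors can miss the threshold by a polynomial factor \cite{CSZ24}. Lovig, Sheehan, Tsirkas and Zadik \cite{LSTZ25} let the sparsity vary and change one coordinate at a time, guided by
\[
H_{\beta,\gamma}(\sigma)=\ip{\sigma^{\otimes r}}{Y}-\gamma\|\sigma\|_0^\beta .
\]
Their main result is that such methods reach both thresholds, where $r$ is required to be odd in the Rademacher case with $k=\Omega(\sqrt n)$. It is stated as Theorems 2.1, 2.4, 2.5 and 2.7 of \cite{LSTZ25}.

\subsection{Main Contribution}
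We reprove these four theorems from textbook facts, using no lemma of \cite{LSTZ25}.

\textbf{The sparser case.} The objective $H_{r,\gamma}$ is a sum over tensor entries, and $\theta$ maximizes each summand. The improving moves can be read off from this.

\textbf{The denser binary case.} The first algorithm repeatedly deletes the coordinate of lowest score. Until a coordinate is deleted, its slice of the tensor has no effect on the run. This observation replaces an exposure process, stochastic domination and three martingales. For the second algorithm, a union bound shows that a state at distance $d$ from $\theta$ has at most $d/10$ coordinates with large noise, so the expected distance contracts at each step. This replaces the Hanson--Wright inequality, a canonical-paths theorem, a random-walk comparison and a coupling in $\lambda$.

\textbf{The denser Rademacher case.} Each step makes one linear measurement of the noise. These measurements put little total weight on the entries that involve any given coordinate, and this bounds the noise at every step (Lemma~\ref{lem:path}). Once the overlap with $\theta$ is of order $k$, that bound settles every decision on the support. To get there, we show that the overlap $m$ has drift at least $m/n$. The noise term in the drift is small because, after a change of measure, it is a sum with independent random signs.

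\subsection{Further Comparison with Previous Work}
The algorithms and theorems are due to \cite{LSTZ25}. So are the idea of bounding the noise at most coordinates of every state, and the division of the first Rademacher stage into a growth phase and a monotone phase. Their peeling analysis adapts \cite{FR10,GJX23}. Those papers treat planted clique with symmetric noise and no logarithmic slack, a setting our argument does not cover. The homotopy initialization comes from \cite{ADGM17}.

The random thresholds are analyzed in \cite{LSTZ25} through Gaussian cloning, with the conclusion that successive tests see independent noise (Lemma 8.13 there). We were unable to justify that step. It treats the normalized noise increment as one fixed Gaussian per coordinate, whereas the increment depends on the state; for instance, it changes sign when a flip is undone. Our proof does not need the tests to be independent.

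The closest later work is by Das and Schramm \cite{DS26}. For $k=n$ they reach the algorithmic threshold from a cold start with a different algorithm, based on Glauber dynamics. They isolate the same noise term in the drift of the overlap, and control it by a gauge transformation and a ``reverse planting'' argument. Our change of measure is in the same spirit, and we claim no priority for that idea. Related bounds for adaptively chosen statistics appear in \cite{RZ16,SER18}. We also borrow leave-one-out trajectories (see \cite{MWCC20}), multiplicative drift \cite{DJW12}, conditioning on adaptive Gaussian measurements \cite{Bol14}, and Pinelis' $\cosh$ supermartingale \cite{Pin94}.

\subsection{Notation}
We write $K$ for the support of $\theta$, $d_H$ for Hamming distance and $\|\cdot\|$ for the Euclidean norm of a vector or tensor. The \emph{overlap} of $\sigma$ is $\ip\sigma\theta$. For $I\in[n]^r$ let $\sigma_I=\sigma_{i_1}\cdots\sigma_{i_r}$. The standard Gaussian distribution function is $\Phi$. Throughout, $n$ is large, and w.h.p.\ means with probability $1-o(1)$. Constants $c,C>0$ may depend on $r$ and on the constants in the hypotheses, but never on $C_\lambda$, which is chosen last.

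We use Gaussian concentration \cite[Theorem 5.6]{BLM13}: an $a$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $x$ with probability at most $2e^{-x^2/(2a^2)}$. We also use the Chernoff bound $\PP(X\ge x)\le e^{-\nu}(e\nu/x)^x$ for a binomial $X$ of mean $\nu\le x$.

\section{Main Results}

All statements hold for every fixed $\theta$, and hence under the uniform priors of \cite{LSTZ25}. Iterates are denoted $S_0,S_1,\dots$. Every proposal counts as a step, whether or not it is accepted.

\subsection{The sparser regime: all tensor powers, both priors}

\begin{alg}[Greedy]\label{alg:greedy}
In $\{-1,0,1\}^n$, move to a Hamming neighbor with the largest value of $H_{r,\gamma}$, as long as this strictly increases $H_{r,\gamma}$.
\end{alg}

\begin{alg}[Randomized greedy]\label{alg:rand}
For $M$ steps, propose a uniform Hamming neighbor in $\{-1,0,1\}^n$, and accept it if $H_{r,\gamma}$ strictly increases.
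\end{alg}

\begin{thm}[{cf.\ \cite[Theorem 2.1]{LSTZ25}}]\label{thm:sparse}
Let $\gamma\ge\sqrt{(2r+2)\log n}$, $\lambda\ge2\gamma k^{r/2}$ and $M\ge4n\log n$. Let $S_0\in\{-1,0,1\}^n$ satisfy $\|S_0\|_0=\ip{S_0}\theta=2$. With probability at least $1-3/n$, Algorithm~\ref{alg:greedy} outputs $\theta$ after $k-2$ moves and Algorithm~\ref{alg:rand} outputs $\theta$.
\end{thm}

The proof also shows that the maximizers of $H_{r,\gamma}$ are the vectors with $\sigma^{\otimes r}=\theta^{\otimes r}$. One can therefore try all $O(n^2)$ starting points for the stated number of steps and keep the best output.

\subsection{The denser regime: all tensor powers, binary prior}

\begin{alg}[Peeling]\label{alg:peel}
Let $Q=\max\{Y,0\}$ entrywise and $S_0=\one$. While $\|S_t\|_0>3k/2$, set to zero the nonzero coordinate $i$ with the lowest score $\ip{e_i\otimes S_t^{\otimes(r-1)}}{Q}$, breaking ties by index.
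\end{alg}

\begin{alg}[Norm-constrained randomized greedy]\label{alg:boost}
For $M$ steps, propose a uniform Hamming neighbor within $\{\sigma\in\{0,1\}^n:\|\sigma\|_0\le3k/2\}$, and accept it if $H_{(r+1)/2,\gamma}$ strictly increases.
\end{alg}

\begin{thm}[{cf.\ \cite[Theorem 2.4]{LSTZ25}}]\label{thm:peel}
Let $\theta$ be binary and $\lambda\ge10\sqrt{\log n}\;n^{(r-1)/2}/k^{r/2-1}$. With probability at least $1-2/n$, the output $\sigma$ of Algorithm~\ref{alg:peel} satisfies $\|\sigma\|_0\le3k/2$ and $\ip\sigma\theta=k$.
\end{thm}

\begin{thm}[{cf.\ \cite[Theorem 2.5]{LSTZ25}}]\label{thm:boost}
Let $\theta$ be binary, $\gamma=C_\gamma\sqrt{\log n}$ and $\lambda\ge C_\lambda\sqrt{k\log n}$, where $C_\gamma$ and then $C_\lambda$ are sufficiently large constants. Let $S_0\in\{0,1\}^n$, which may depend on $Y$, satisfy $\|S_0\|_0\le3k/2$ and $\ip{S_0}\theta\ge k/8$. If $M\ge7n\log n$, then Algorithm~\ref{alg:boost} outputs $\theta$ with probability at least $1-3/n$.
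\end{thm}

The original statements give overlap $k/8$ in the first theorem, and success probability $2/3$ with $M=\Theta(nk^{(r+1)/2})$ in the second, for $k=\Omega(\sqrt n)$. Their hypothesis on $\lambda$ implies that of Theorem~\ref{thm:boost}, since $n^{(r-1)/2}/k^{r/2-1}\ge\sqrt k$.

\subsection{The denser regime: odd tensor powers, Rademacher prior}
For odd $r\ge3$, define the orthonormal tensors
\[
J_i=n^{-(r-1)/4}\;e_i\otimes\Big(\sum_{j=1}^n e_j\otimes e_j\Big)^{\otimes(r-1)/2},\qquad i\in[n].
\]
The \emph{homotopy initialization} is $(S_{\rm HOM})_i=\sign\ip{J_i}Y$.

A \emph{stage with parameters $(M,\gamma)$} draws fresh independent variables $G_i^j\sim\mathcal N(0,M)$ and gives each coordinate $i$ the list of thresholds
\[
Z_i^j=G_i^j-\frac1M\sum_{l=1}^MG_i^l,\qquad j\in[M].
\]
Different lists are independent, and each has covariance $M\,\Id-\one\one^\top$. The $j$-th proposal at coordinate $i$, say from $\sigma$ to $\sigma'$, is accepted if
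\begin{equation}\label{eq:test}
H_{(r+1)/2,\gamma}(\sigma')-H_{(r+1)/2,\gamma}(\sigma)>\|\sigma'^{\otimes r}-\sigma^{\otimes r}\|\,Z_i^j .
\end{equation}
The stage halts once some list has been used up.

\begin{alg}[Randomized greedy with random thresholds]\label{alg:two}
From $S_{\rm HOM}$, run a stage with parameters $(M_1,0)$ that proposes uniform Hamming neighbors in $\{-1,1\}^n$. From its output, run at most $\lceil nM_2/2\rceil$ steps of a stage with parameters $(M_2,\gamma)$ that proposes uniform Hamming neighbors in $\{-1,0,1\}^n$.
\end{alg}

These are Algorithms 5--7 of \cite{LSTZ25}, with the length of the second stage taken from Section 8.1 there. As printed, their first stage runs until it asks for a threshold beyond the end of a list. Remark~\ref{rem:stop} shows that halting at that later moment makes no difference.

\begin{thm}[{cf.\ \cite[Theorem 2.7]{LSTZ25}}]\label{thm:rad}
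Let $r\ge3$ be odd, $k=\Omega(\sqrt n)$, $M_1=\Theta(\log^4n)$ and $25\log n\le M_2=O(\log n)$. Let
\[
\gamma=C_\gamma\log n,\qquad\lambda\ge C_\lambda\, n^{r/4}\log^{5/2}n,
\]
where $C_\gamma$ and then $C_\lambda$ are sufficiently large constants. Then w.h.p.\ Algorithm~\ref{alg:two} outputs $\theta$, after $\Theta(n\log^4n)$ steps.
\end{thm}

\section{Proof of Theorem \ref{thm:sparse}}

With probability at least $1-2/n$, every entry of $W$ has absolute value less than $\gamma$. Assume this, and write
\[
H_{r,\gamma}(\sigma)=\sum_{I\in[n]^r}f_I(\sigma_I),\qquad f_I(x)=x(\mu\theta_I+W_I)-\gamma|x|.
\]
Since $\mu\ge2\gamma$, the unique maximizer of $f_I$ on $\{-1,0,1\}$ is $\theta_I$.

Suppose that $\sigma$ agrees with $\theta$ on at least two coordinates of $K$ and vanishes elsewhere, as $S_0$ does. There are three ways to change one coordinate $i$.
\begin{enumerate}
\item Changing a nonzero $\sigma_i$ alters at least one $\sigma_I$, and each altered entry was equal to $\theta_I$. The objective decreases.
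\item Changing $\sigma_i=0$ to $\theta_i\neq0$ turns some entries from $0$ into $\theta_I$ and alters no others. The objective increases.
\item Changing $\sigma_i=0$ to a value other than $\theta_i$ does not increase the signal term $\mu\ip\sigma\theta^r$, and each new nonzero entry adds $\pm W_I-\gamma<0$ to the rest. The objective decreases.
\end{enumerate}
So both algorithms make only moves of type (2), and these preserve the form of $\sigma$. Algorithm~\ref{alg:greedy} makes $k-2$ of them and stops at $\theta$. Algorithm~\ref{alg:rand} is at $\theta$ once each of them has been proposed, which fails to happen with probability at most $k(1-\frac1{2n})^M\le1/n$. \qed

\section{Proof of Theorem \ref{thm:peel}}

For a fixed $\sigma\in\{0,1\}^n$, the score $q_i(\sigma)=\ip{e_i\otimes\sigma^{\otimes(r-1)}}Q$ is an $n^{(r-1)/2}$-Lipschitz function of the $i$-th slice $(W_{i,j_2,\dots,j_r})_{j_2,\dots,j_r}$. Different slices are independent. Put $a(x)=\EE\max\{x+g,0\}$ with $g\sim\mathcal N(0,1)$. The mean score is
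\[
\bar q_i(\sigma)=a(0)\|\sigma\|_0^{r-1}+\theta_i\,\big(a(\mu)-a(0)\big)\ip\sigma\theta^{r-1},
\]
and $a(\mu)-a(0)\ge\mu/2$ because $a'=\Phi$.

Let $(S_t^{(i)})_t$ be the run in which $i$ is never a candidate for deletion. It is computed from the other scores, so it is independent of the $i$-th slice. By Gaussian concentration and a union bound, with probability at least $1-2/n$,
\[
|q_i(S_t^{(i)})-\bar q_i(S_t^{(i)})|\le x:=n^{(r-1)/2}\sqrt{6\log n}\qquad\text{for all $i$ and $t$}.
\]
If $i$ is still present in $S_t$, then $S_t=S_t^{(i)}$. Hence every score that the true run compares is within $x$ of $\bar q_i(S_t)$.

Suppose that all of $K$ is present at time $t$ and the run has not ended. Some coordinate outside $K$ is then present too. The value of $\bar q_i(S_t)$ on $K$ exceeds its value off $K$ by at least $\mu k^{r-1}/2=\lambda k^{r/2-1}/2>2x$, so the deleted coordinate is not in $K$. By induction, no coordinate of $K$ is ever deleted. \qed

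\section{Proof of Theorem \ref{thm:boost}}

From now on $H=H_{(r+1)/2,\gamma}$. A \emph{move at $i$} goes from $\sigma$ to $\sigma'$, where $\sigma,\sigma'\in\{-1,0,1\}^n$ differ exactly in coordinate $i$. Its \emph{size}, \emph{length} and \emph{direction} are
\[
N=\max\{\|\sigma\|_0,\|\sigma'\|_0\},\qquad V=\|\sigma'^{\otimes r}-\sigma^{\otimes r}\|,\qquad u=(\sigma'^{\otimes r}-\sigma^{\otimes r})/V,
\]
with $u=0$ if $V=0$. The change in $H$ has a signal, a noise and a penalty term:
\begin{equation}\label{eq:diff}
H(\sigma')-H(\sigma)=\mu\big(\ip{\sigma'}\theta^r-\ip\sigma\theta^r\big)+V\ip uW-\gamma\big(\|\sigma'\|_0^{(r+1)/2}-\|\sigma\|_0^{(r+1)/2}\big).
\end{equation}
Let $P_j$ be the orthogonal projection that keeps the tensor entries whose index contains $j$. Put $A=\sqrt{30r\log n}$. Call $i$ \emph{noisy at $\sigma$} if some move from $\sigma$ at $i$ has $|\ip uW|>A$.

\subsection{Key Lemmas}
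The following three lemmas will serve again for Theorem~\ref{thm:rad}.

\begin{lem}[Geometry of moves]\label{lem:moves}\leavevmode
\begin{enumerate}
\item[(a)] A move at $i$ satisfies $(N-1)^{(r-1)/2}\le V\le2\sqrt r\,N^{(r-1)/2}$. Moreover $P_iu=u$, and $\|P_ju\|^2\le C/N$ for $j\ne i$.
\item[(b)] If $u_1,u_2,\dots$ are directions of moves, at most $L$ of which are at any one coordinate, then $\|\sum_s\alpha_su_s\|^2\le rL\sum_s\alpha_s^2$ for all real $\alpha_s$.
\item[(c)] If a move changes $\|\sigma\|_0$, its penalty term has absolute value between $\gamma N^{(r-1)/2}$ and $r\gamma N^{(r-1)/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
The nonzero entries of $\sigma'^{\otimes r}-\sigma^{\otimes r}$ have absolute value $1$ or $2$. Their indices contain $i$ and lie in the larger of the two supports. There are between $(N-1)^{r-1}$ and $rN^{r-1}$ of them, and at most $r^2N^{r-2}$ also contain $j$ (none if $N=1$). This gives (a). Any given entry is nonzero in at most $rL$ of the $u_s$, so (b) is Cauchy--Schwarz applied entry by entry. Part (c) is the inequality $N^{\beta-1}\le N^\beta-(N-1)^\beta\le\beta N^{\beta-1}$ with $\beta=(r+1)/2$.
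\end{proof}

\begin{lem}[Few coordinates are noisy]\label{lem:few}
With probability at least $1-1/n$, every $\sigma\in\{-1,0,1\}^n$ has at most $d_H(\sigma,\theta)/10$ noisy coordinates.
\end{lem}

\begin{proof}
Otherwise, for some $b\ge1$, there are a state within distance $10b$ of $\theta$, moves from it at $b$ distinct coordinates, and signs such that $\sum_{s\le b}\pm\ip{u_s}W>bA$. There are at most $(3n)^{10b}(4n)^b$ such choices. For each, the sum is a centered Gaussian of variance at most $rb$ by Lemma~\ref{lem:moves}(b), so it exceeds $bA$ with probability at most $n^{-15b}$. Now sum over $b$.
\end{proof}

\begin{lem}[Off the support, the penalty decides]\label{lem:off}
Suppose that $\gamma>2\sqrt r\,(A+|z|)$ and that $i\notin K$ is not noisy at $\sigma$. A move at $i$ that changes $\|\sigma\|_0$ satisfies $H(\sigma')-H(\sigma)>Vz$ if and only if it sets $\sigma_i$ to zero.
\end{lem}

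\begin{proof}
The signal term vanishes. By Lemma~\ref{lem:moves}(a) and (c), the penalty term exceeds $V(A+|z|)$ in absolute value.
\end{proof}

\subsection{Completing the proof}
Let $\Omega$ be the state space of Algorithm~\ref{alg:boost}. It has at most $(n+1)^{3k/2}$ elements, and $\ip{\sigma^{\otimes r}}W$ has variance at most $(3k/2)^r$ on it. So with probability at least $1-1/n$,
\[
|H(\sigma)-\mu\ip\sigma\theta^r|\le Ck^{(r+1)/2}\sqrt{\log n}\le(C/C_\lambda)\,\mu k^r\qquad\text{for all }\sigma\in\Omega.
\]
Fix a $W$ for which this and Lemma~\ref{lem:few} hold. Since $H(S_t)$ never decreases and the overlap starts at $k/8$ or more, the overlap stays above $k/10$.

We claim that at a coordinate which is not noisy, a proposal is accepted if and only if it reduces $d_t=d_H(S_t,\theta)$. Off $K$ this is Lemma~\ref{lem:off} with $z=0$. On $K$, the signal term has absolute value at least $\mu(k/10)^{r-1}\ge cC_\lambda k^{(r-1)/2}\sqrt{\log n}$, while the other two terms of \eqref{eq:diff} are at most $Ck^{(r-1)/2}\sqrt{\log n}$ in absolute value.

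At least half of the $d_t$ moves towards $\theta$ stay in $\Omega$. Indeed, only insertions can be forbidden, and only when $\|S_t\|_0\ge k$, in which case at least half of the errors are superfluous ones. So at least $d_t/2-d_t/10$ of the available moves would be accepted and lower $d_t$, and at most $d_t/10$ would be accepted and raise it. At most $n$ moves are available. Therefore
\[
\EE[d_{t+1}\mid S_t]\le\Big(1-\frac3{10n}\Big)d_t,
\]
and $\PP(S_M\ne\theta)\le\EE d_M\le ne^{-3M/(10n)}\le1/n$. \qed

\section{The Noise Along the Trajectory}

In this section and the next we assume the hypotheses of Theorem~\ref{thm:rad}. We number the steps of the two stages consecutively, step $t$ leading from $S_t$ to $S_{t+1}$.

\subsection{Intuition and statement}
Far from $\theta$, Lemma~\ref{lem:few} does not prevent all of $K$ from being noisy, so we need a bound for the states that are actually visited. A move at $i$ sees only $P_iW$. A step at $i$ reveals at most one dimension of $P_iW$, and a step of size $N$ elsewhere reveals about $1/N$ of a dimension. The algorithm thus learns too little about $P_iW$ to align itself with it.

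Let $L_t$ be the largest number of proposals received by one coordinate before time $t$, with $L_0=1$. Let $\Nmin_t=\min_{s\le t}\|S_s\|_0$.

\begin{lem}\label{lem:path}
W.h.p., for every time $t$ and every move from $S_t$, the direction $u$ of the move satisfies
\[
|\ip uW|\le C\sqrt{L_t\,(n/\Nmin_t)\log n}.
\]
\end{lem}

\subsection{Proof of Lemma \ref{lem:path}}
Condition on the proposed coordinates and, in the second stage, on the coins that choose between the larger and the smaller new value. This fixes the length of each stage and the threshold used at each step. Let $\Gamma$ be the standard Gaussian vector consisting of $W$ and the normalized variables $G_i^j$ of both stages. We regard tensors as vectors in this larger space, and extend $P_i$ by zero. Write the threshold of step $s$ as $\ip{z_s}\Gamma$, and let $u_s$ be the proposed direction.

By \eqref{eq:test} and \eqref{eq:diff}, the run up to time $t$ is determined by the inner products of $\Gamma$ with the \emph{queries}
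\[
J_1,\dots,J_n,\ u_0-z_0,\ \dots,\ u_{t-1}-z_{t-1},
\]
and each query is determined by the earlier answers. Let $\Pi$ be the projection onto their span, and put $D=\tr(P_i\Pi)$. Since $P_iJ_i=J_i$, we have $1\le D\le n+t\le n^2$.

\textbf{Step 1. The noise at $i$ is at most $C\sqrt{D\log n}$.}
Apply Gram--Schmidt to the queries to get $q_1,\dots,q_{n+t}$, taking $q_l=0$ for a redundant query. Let $\zeta_l=\ip{q_l}\Gamma$. By induction and rotation invariance, given $\zeta_1,\dots,\zeta_l$, the component of $\Gamma$ orthogonal to $q_1,\dots,q_l$ is a standard Gaussian vector in that subspace. For a move from $S_t$ at $i$ we have $u=P_iu$, so
\[
|\ip uW|\le|\ip u{(\Id-\Pi)\Gamma}|+\|X\|,\qquad X=P_i\Pi\Gamma=\sum_l\zeta_lP_iq_l .
\]
The first inner product on the right is conditionally a centered Gaussian of variance at most $1$. W.h.p.\ it is at most $3\sqrt{\log n}$ in absolute value for all $t$ and all $2n$ moves.

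For $X$, convexity of $y\mapsto\cosh\sqrt y$ gives $\cosh\|x+v\|+\cosh\|x-v\|\le2\cosh\|x\|\cosh\|v\|$ for any vectors $x,v$. Hence $\EE\cosh\|x+\zeta v\|\le e^{\|v\|^2/2}\cosh\|x\|$ for $\zeta\sim\mathcal N(0,1)$. Applying this to one term of $X$ at a time, and using $\sum_l\|P_iq_l\|^2=D$, we get
\[
\EE\big[\cosh(a\|X\|)\,e^{-a^2D/2}\big]\le1\qquad\text{for all }a>0.
\]
By Markov's inequality, w.h.p.\ the bracket is at most $n^6$ for all $t$, all $i$ and all $a=\sqrt{(\log n)/j}$ with $j\in[n^2]$. The choice $j=\lceil D\rceil$ gives $\|X\|\le C\sqrt{D\log n}$.

\textbf{Step 2. We always have $D\le CL_tn/\Nmin_t$.}
Discard the queries that use the last threshold of a list. There is at most one per stage, and discarding one lowers $D$ by at most $1$. The Gram matrix of the remaining $z_s$ is block diagonal, with blocks $M\,\Id-\one\one^\top$ of order at most $M-1$, where $M\in\{M_1,M_2\}$. Its eigenvalues are therefore at least $1$.

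Let $U$ be the matrix whose columns are the vectors $\sqrt{rL_t}\,J_j$ and the remaining $u_s-z_s$. Consider a combination
\[
x=\sqrt{rL_t}\sum_j\alpha'_jJ_j+\sum_s\alpha_s(u_s-z_s).
\]
Its threshold component shows that $\|\alpha\|\le\|x\|$. Its tensor component and Lemma~\ref{lem:moves}(b) show that $\|\alpha'\|\le\|x\|+\|\alpha\|\le2\|x\|$. Thus $U^\top U\succeq\Id/5$, and the projection $U(U^\top U)^{-1}U^\top$ onto the span of the columns is $\preceq5UU^\top$. It follows that
\[
D\le2+5rL_t\sum_j\|P_iJ_j\|^2+5\sum_{s<t}\|P_iu_s\|^2 .
\]
Counting indices gives $\|P_iJ_j\|^2\le r/n$ for $j\ne i$, so the first sum is at most $1+r$. By Lemma~\ref{lem:moves}(a), the second is at most $L_t+Ct/\Nmin_t$. Finally, $t\le nL_t$ and $\Nmin_t\le n$. \qed

\begin{remark}[The other stopping rule]\label{rem:stop}
Suppose that the first stage halts only when a proposal arrives at an exhausted list. Step 2 is unaffected, up to constants, if at most $M_1$ lists are exhausted, because $L_t\ge M_1$ as soon as one is. This holds w.h.p. To see it, generate the proposals by independent rate-one Poisson clocks, and choose $x$ with $\PP(\mathrm{Poi}(x)\ge M_1)=M_1/(2n)$. The Chernoff bound, which also holds for Poisson variables, forces $x\ge M_1/2$. Comparing the masses at $M_1$ and $M_1+1$ then gives $\PP(\mathrm{Poi}(x)>M_1)\ge M_1/(8n)$. So by time $x$, w.h.p.\ at most $M_1$ clocks have reached $M_1$ rings and some clock has exceeded $M_1$.
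\end{remark}

\section{Proof of Theorem \ref{thm:rad}}

\subsection{Definitions and good events}
Put
\[
m_t=\ip{S_t}\theta,\qquad\tau=\lambda/n^{r/4},\qquad T=\lceil2n\log n\rceil,\qquad L=\lceil30\log n\rceil .
\]
The following events hold w.h.p., the first two by Chernoff, Gaussian tail and union bounds.
\begin{enumerate}
\item[(E1)] Neither stage uses up a list in its first $\lceil nM/2\rceil$ steps, where $M$ is its parameter. No coordinate receives more than $L$ of the first $2T$ proposals. Every coordinate is proposed at some step in $[T,2T)$.
\item[(E2)] All thresholds of a stage with parameter $M$ have absolute value at most $\sqrt{6M\log n}$.
\item[(E3)] The conclusions of Lemmas~\ref{lem:few} and~\ref{lem:path} hold.
\end{enumerate}

\subsection{Proving Theorem \ref{thm:rad}}
We need three lemmas, which are proved in the next subsection.

\begin{lem}[The overlap grows]\label{lem:grow}
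There is a constant $\varepsilon>0$, not depending on $C_\lambda$, such that w.h.p.\ $m_t\ge\varepsilon k$ for some $t\le T$.
\end{lem}

\begin{lem}[On the support, the signal decides]\label{lem:on}
Assume {\rm(E2)} and {\rm(E3)}. Suppose that $m_t\ge\varepsilon k$ and $\|S_t\|_0\le2\Nmin_t$, and that step $t$ proposes a move at some $i\in K$ with $(S_t)_i\ne0$. The move is accepted if and only if it increases the overlap.
\end{lem}

\begin{lem}[The second stage removes the rest]\label{lem:clean}
W.h.p., if the first stage ends with overlap $k$, then the second stage outputs $\theta$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
In the first stage $\|S_t\|_0=\Nmin_t=n$. By Lemma~\ref{lem:grow}, the overlap reaches $\varepsilon k$ by time $T$. From then on, by Lemma~\ref{lem:on}, correct signs on $K$ are kept and wrong signs are corrected when proposed. By (E1), the overlap equals $k$ from time $2T$ to the end of the stage. Lemma~\ref{lem:clean} now applies. The number of steps is at least $nM_1/2$ by (E1), and at most $n(M_1+M_2)$.
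\end{proof}

\subsection{Proofs of Key Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:grow}]
For $\omega\in\{-1,1\}^n$, replacing $\theta_i$ by $\omega_i\theta_i$ and $W_I$ by $\omega_IW_I$ almost surely multiplies the first-stage iterates coordinatewise by $\omega$. This preserves the law of $W$ and every $m_t$. We may therefore assume that the signs of $\theta$ on $K$ are independent and uniform. Write $\psi=2\Phi-1$.

\textbf{Step 1. The initial overlap.} Let
\[
h_0=\frac{\mu k^{(r-1)/2}}{n^{(r-1)/4}}=\frac{\tau n^{1/4}}{\sqrt k},\qquad \Delta=h_0\sum_i\theta_iJ_i,\qquad\widetilde W=W+\Delta .
\]
Then $\ip{J_i}Y=h_0\theta_i+\ip{J_i}W=\ip{J_i}{\widetilde W}$. So $m_0$ is a sum of $k$ independent signs, each of mean $\psi(h_0)\ge\frac23\min\{h_0,1\}$. By Chebyshev's inequality, w.h.p.\ $m_0\ge\frac k2\min\{h_0,1\}$. If $h_0\ge1$ we are done, as we shall take $\varepsilon\le1/2$. Assume that $h_0<1$. Then w.h.p.
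\begin{equation}\label{eq:start}
m_0\ge2\ell,\qquad\text{where }\ell:=kh_0/4\ge\sqrt k\,n^{1/4}.
\end{equation}

\textbf{Step 2. The signal as a shift of the thresholds.}
Put $\rho=\sqrt{M_1-L}$. The first $L$ thresholds of a list have covariance $\rho^2\Id+(L\,\Id-\one\one^\top)$, and the second summand is positive semidefinite. So we can write $Z_i^j=\rho\,\xi_i^j+R_i^j$ for $j\le L$. Here the $\xi_i^j$ are independent standard Gaussians, and $R$ is an independent centered Gaussian array with variances less than $L$. For $j>L$, replace the threshold by $\rho\,\xi_i^j$ with a fresh $\xi_i^j$, set $R_i^j=0$, and never halt. On (E1) this does not change the first $T$ steps.

Let $i_t$ be the coordinate proposed at step $t$, and let $\xi_t$ be the variable $\xi_i^j$ used there. The $\xi_t$ are independent standard Gaussians, independent of $\theta$, $W$, $R$ and $(i_t)_t$.

For $\sigma\in\{-1,1\}^n$ we have $\ip{\sigma^{\otimes r}}{J_i}=n^{(r-1)/4}\sigma_i$. Hence
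\[
\ip{\sigma^{\otimes r}}Y=\ip{\sigma^{\otimes r}}{\widetilde W}+p(\ip\sigma\theta),\qquad p(x)=\mu\big(x^r-k^{(r-1)/2}x\big).
\]
All flips have the same length $V=\Theta(n^{(r-1)/2})$. Let $u_{t,i}$ be the direction of the flip of $S_t$ at $i$, and let $R_{t,i}$ be the next unused $R_i^j$ at time $t$. Define
\[
\phi_{t,i}=\frac{\ip{u_{t,i}}{\widetilde W}-R_{t,i}}\rho,\qquad
b_{t,i}=\frac{p(m_t-2\theta_i(S_t)_i)-p(m_t)}{\rho V},\qquad
\tilde\xi_t=\xi_t-b_{t,i_t}.
\]
The test \eqref{eq:test} now reads $\tilde\xi_t<\phi_{t,i_t}$. By induction, $S_t$ and all $\phi_{t,i}$ are functions of $\widetilde W$, $R$ and $(i_s,\tilde\xi_s)_{s<t}$, and \emph{these functions do not involve $\theta$}.

For $t\le T$, (E1) and (E3) give $|\ip{u_{t,i}}W|\le C\log n$. Also $|\ip{u_{t,i}}\Delta|\le2h_0n^{(r-1)/4}/V\le1$, and w.h.p.\ all $|R_i^j|\le C\log n$. Since $\rho=\Theta(\log^2n)$, w.h.p.
\begin{equation}\label{eq:small}
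|\phi_{t,i}|\le\eta:=C/\log n\qquad\text{for all $t\le T$ and all $i$}.
\end{equation}

\textbf{Step 3. A change of measure.}
Define $v_t\in[-\eta,\eta]^n$ by $v_{t,i}=(S_t)_i\,\psi(\phi_{t,i})$ if $|\phi_{t,i}|\le\eta$, and $v_{t,i}=0$ otherwise. Put
\[
\Lambda_t=-\ip\Delta W+\sum_{s<t}b_{s,i_s}\xi_s,\qquad\mathcal E_t=kh_0^2+\sum_{s<t}b_{s,i_s}^2 .
\]
Given $\theta$, $R$ and $(i_s)_s$, each $b_{s,i_s}$ is determined by $W,\xi_0,\dots,\xi_{s-1}$, and $\|\Delta\|^2=kh_0^2$. Integrating out $\xi_{t-1},\dots,\xi_0,W$ in turn shows that both $e^{\Lambda_t-\mathcal E_t/2}$ and $e^{-\Lambda_t-\mathcal E_t/2}$ have mean $1$. Let $\QQ$ be the probability measure with density $e^{\Lambda_t-\mathcal E_t/2}$. Completing the square shows that under $\QQ$, the vector $(\widetilde W,\tilde\xi_0,\dots,\tilde\xi_{t-1})$ is standard Gaussian and independent of $(\theta,R,(i_s)_s)$, whose law is unchanged. Thus $v_t$ is independent of $\theta$ under $\QQ$.

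For a fixed $v\in[-\eta,\eta]^n$ we have $\EE e^{x\ip v\theta}\le e^{x^2k\eta^2/2}$. Averaging over $x\sim\mathcal N(0,1/(2k\eta^2))$ gives $\EE e^{\ip v\theta^2/(4k\eta^2)}\le\sqrt2$. In terms of the original measure, we have shown that
\[
\EE\exp\Big(\frac{\ip{v_t}\theta^2}{4k\eta^2}+\Lambda_t-\frac{\mathcal E_t}2\Big)\le\sqrt2,\qquad
\EE\exp\Big(-\Lambda_t-\frac{\mathcal E_t}2\Big)=1 .
\]
By Markov's inequality, w.h.p.\ both exponents are at most $2\log n$ for all $t\le T$. Adding them gives
\begin{equation}\label{eq:cancel}
|\ip{v_t}\theta|\le2\eta\sqrt{k(\mathcal E_t+4\log n)}\qquad\text{for all }t\le T.
\end{equation}

\textbf{Step 4. The drift.}
Let $\delta_t$ be the conditional mean of $m_{t+1}-m_t$ given $\theta$, $W$, $R$ and $(i_s,\xi_s)_{s<t}$. A flip at $i$ is accepted with conditional probability $\Phi(\phi_{t,i}+b_{t,i})$ and changes the overlap by $-2\theta_i(S_t)_i$. So on \eqref{eq:small},
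\begin{equation}\label{eq:drift}
n\delta_t=-m_t-\ip{v_t}\theta-\sum_{i\in K}\theta_i(S_t)_i\big[\psi(\phi_{t,i}+b_{t,i})-\psi(\phi_{t,i})\big].
\end{equation}
The martingale $m_t-m_0-\sum_{s<t}\delta_s$ has variance at most $4Tk/n=o(\ell^2)$ at time $T$. By Kolmogorov's maximal inequality, w.h.p.\ it stays in $[-\ell/2,\ell/2]$ up to that time. Then
\begin{equation}\label{eq:mart}
m_t\ge m_s-\ell+\sum_{s\le j<t}\delta_j\qquad\text{for all }s\le t\le T.
\end{equation}

The rest is deterministic. Assume (E1) and \eqref{eq:start}--\eqref{eq:mart}, and suppose for contradiction that $m_t<\varepsilon k$ for all $t\le T$. We prove by induction that $\delta_t\ge m_t/n>0$ for $t<T$. If this holds before time $t$, then \eqref{eq:start} and \eqref{eq:mart} give $\ell\le m_s\le m_t+\ell\le2m_t$ for all $s\le t$. Put
\[
h=\frac{\mu m_t^{r-1}}{n^{(r-1)/2}\sqrt{M_1}},\qquad\text{so that}\qquad
\frac{kh}{m_t}=\frac\tau{\sqrt{M_1}}\Big(\frac{m_t}{\sqrt k\,n^{1/4}}\Big)^{r-2}\ge c\sqrt{\log n}.
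\]
In particular $h\ge4\ell/k=h_0$, and so $kh^2\ge\tau^2\sqrt n\ge\log n$.

Since $\ell/\sqrt k\to\infty$, we have $p'(x)=(1+o(1))r\mu x^{r-1}$ uniformly for $x\ge\ell-2$. This has two consequences. First, $-\theta_i(S_t)_ib_{t,i}\ge ch$ for $i\in K$. As $\psi$ is increasing and $\psi'\ge c$ on $[-2,2]$, the last term of \eqref{eq:drift}, including its minus sign, is at least $c_1k\min\{h,1\}$ for a constant $c_1\in(0,1)$.

Second, for $s\le t$ we have $|b_{s,i}|\le Ch$ on $K$, while $b_{s,i}=0$ off $K$. At most $kL$ steps have been spent on $K$, so $\mathcal E_t+4\log n\le CLkh^2$. Now \eqref{eq:cancel} and the trivial bound $|\ip{v_t}\theta|\le\eta k$ give
\[
|\ip{v_t}\theta|\le C\eta\sqrt L\;k\min\{h,1\}\le\frac C{\sqrt{\log n}}\,k\min\{h,1\}.
\]
Take $\varepsilon=c_1/4$. Since $m_t<\varepsilon k$ and $kh/m_t\ge c\sqrt{\log n}$, we conclude that
\[
n\delta_t\ge\tfrac{c_1}2\min\{kh,k\}-m_t\ge m_t,
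\]
which completes the induction.

By \eqref{eq:start} and \eqref{eq:mart}, we now have $m_t\ge\ell+\frac1n\sum_{s<t}m_s$ for all $t\le T$. Hence $m_T\ge\ell(1+1/n)^T>n$, which is impossible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:on}]
Put $B=n^{(r-1)/2}\log^{5/2}n$. The move has size $N=\|S_t\|_0\le2\Nmin_t$, and $L_t\le M_1+M_2$. By Lemmas~\ref{lem:moves}(a) and~\ref{lem:path},
\[
V|\ip uW|\le CN^{(r-1)/2}\sqrt{M_1(n/N)\log n}\le CB.
\]
The penalty term and the right side of \eqref{eq:test} are also at most $CB$ in absolute value, by Lemma~\ref{lem:moves} and (E2). The signal term has the sign of the change in overlap. Since $k=\Omega(\sqrt n)$, its absolute value is at least
\[
\mu m_t^{r-1}\ge\varepsilon^{r-1}\lambda k^{r/2-1}\ge cC_\lambda B .
\]
For large $C_\lambda$ it therefore decides the test.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
Fix $W$, all thresholds and the first stage, such that (E2) and the conclusion of Lemma~\ref{lem:few} hold and the first stage ends with overlap $k$. Consider the \emph{protected} second stage, which uses the same proposals but rejects every move on $K$. We let it use threshold $0$ after a list runs out, so that it lasts exactly $\lceil nM_2/2\rceil$ steps. Let $d_t$ be its distance from $\theta$; its support has size $k+d_t$.

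For large $C_\gamma$, Lemma~\ref{lem:off} applies to every second-stage threshold. At most $d_t/10$ coordinates are noisy, and each of the $2n$ moves is equally likely. So, given the past, $d_t$ falls by one with probability at least $0.45\,d_t/n$ and rises by one with probability at most $0.1\,d_t/n$. The expected final distance is therefore at most $n(1-0.35/n)^{nM_2/2}\le n^{-3}$. Moreover, $2^{d_t}$ is a supermartingale, so $\PP(d_t\ge d_s+k)\le2^{-k}$ for $s\le t$. Thus w.h.p.\ the protected run ends at $\theta$ and satisfies
\[
k+d_t\le2(k+d_s)\qquad\text{for all }s\le t.
\]

Intersect this event with (E1) and (E3). As long as the true run agrees with the protected one, it has $m_t=k$ and $\|S_t\|_0\le2\Nmin_t$. By Lemma~\ref{lem:on} it then rejects any move on $K$, so the two runs agree for one more step. By (E1) the true run does not halt early, and so it also ends at $\theta$.
\end{proof}

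\end{document}
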